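# Hardness of Budgeted Multi-period Vertex Cover on Grids and Application to Fuel Management

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-period Vertex Cover, Partial Vertex Cover, Fuel Management, Grid Graphs, NP-completeness, Exponential Time Hypothesis.

**Abstract:** In budget constrained fuel treatment, a limited number of vertices of a graph is deleted in each of $T$ periods, and a deleted vertex comes back after $o$ periods. The number of edges present, summed over the periods, has to be minimised. Demange and Tanasescu conjectured that this problem is hard on grids even when $T$ and $o$ are constants. We study every fixed pair $(T,o)$ on complete rectangular grids with unit costs and one vegetation type. The problem is NP-hard whenever $2\le o<T$. Assuming FPT ≠ W[1], it is polynomial if and only if $o=1$, so it is also hard on horizons too short for any regrowth. Under the same assumption, no approximation ratio can be guaranteed in polynomial time when $T\ge3$ and $o\ge4$. The case of one period shows that, unless FPT = W[1], PARTIAL VERTEX COVER has no polynomial algorithm on planar bipartite graphs, or even on induced subgraphs of grids.

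## 1 INTRODUCTION

Prescribed burning lowers the risk of wildfire by separating areas of old vegetation. Its effect wears off, and only a small part of a landscape can be treated each year. The model of (Minas et al., 2014) captures both features. The landscape is divided into cells, each year has a budget, and the number of pairs of adjacent old cells is minimised over a planning horizon. This problem, called *BFTS*, is usually solved by integer programming.

The instances in use are very regular. The cells form a rectangular array, costs are often uniform, and the time parameters are small. A standard test set has a horizon of 10 years and vegetation that becomes old after 4, 8 or 12 years (Della Croce et al., 2022). It is natural to ask whether this structure allows an efficient algorithm.

Without yearly budgets, it often does. In (Demange and Tanasescu, 2016), removing all risk at minimum cost is reduced to MIN WEIGHTED VERTEX COVER, which gives optimal or asymptotically optimal schedules on grids. The same paper announces that *BFTS* is NP-hard on grids with unit costs, one vegetation type and a horizon $T$ smaller than the regrowth time $o$. That result does not cover constant $T$ and $o$, and the authors conjecture that the constant case is hard too.

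Two further results appear in (Della Croce et al., 2022). The problem is strongly NP-hard on paths with non-uniform costs and an unbounded horizon, and it cannot be approximated for $T=2$ when the costs encode PARTITION. Both proofs rely on the treatment costs, so neither decides the conjecture.

Already for one period, *BFTS* contains PARTIAL VERTEX COVER on induced subgraphs of grids. This problem is NP-hard on bipartite graphs (Apollonio and Simeone, 2014; Joret and Vetta, 2015; Caskurlu et al., 2017), by reductions that produce non-planar graphs. On planar graphs it has subexponential parameterized algorithms (Fomin et al., 2011; Bentert et al., 2026). We know of no published lower bound for graphs that are both planar and bipartite.

In this work we treat all fixed values of $T$ and $o$, on complete rectangular grids with unit costs and one vegetation type.

| Fixed parameters | Result | Assumption |
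|---|---|---|
| $o=1$ | polynomial | none |
| $2\le o<T$ | NP-complete | none |
| $o\ge2$, $T\ge1$ | not polynomial | FPT ≠ W[1] |
| $o\ge4$, $T\ge3$ | no polynomial approximation within any ratio | FPT ≠ W[1] |

The second line proves the conjecture as a statement about NP-hardness for constant $T$ and $o$. If one also requires $T<o$, the third line rules out polynomial algorithms under the stated assumption. We do not prove NP-hardness in that range.

## 2 THE MODEL

We use the model of (Demange and Tanasescu, 2016) and observe the landscape at the end of each period. The data are:

- a graph $G=(I,E)$ whose $n$ vertices are called *cells*;
- a number $T$ of periods and an old-vegetation threshold $o$;
- an initial age $a_i\in\{0,\dots,o\}$ for each cell $i$;
- an integer budget $b_t\ge0$ for each period $t$.

A *schedule* consists of sets $C_1,\dots,C_T$ of treated cells with $|C_t|\le b_t$. During a period, the age of a treated cell is reset to $0$, and every other age increases by one, up to $o$. A cell of age $o$ is *old*.

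We call $r_i=\max(1,o-a_i)$ the *release time* of cell $i$. Any value in $\{1,\dots,o\}$ can be obtained. Cell $i$ is old in period $t$ exactly when

$$t\ge r_i\quad\text{and}\quad i\notin C_s\ \text{ for all periods } s \text{ with } t-o<s\le t .$$

The *risk* of a period is the number of edges with two old extremities, and the risk of a schedule is the sum over all periods. A period with budget $n$ can always be given risk zero.

We write $BFTS(T,o)$ for the problem of minimising the risk when $T$ and $o$ are fixed and $G$ is a complete rectangular grid. Its decision version asks for a schedule of risk at most a given number.

### 2.1 Some Graph Theory and Complexity Notations

We write $[N]=\{1,\dots,N\}$. The cells of a *grid* are the integer points of a rectangle, two cells being adjacent when they are at distance one. A *subgrid* is an induced subgraph of a grid. The cell $(x,y)$ is *even* or *odd* according to the parity of $x+y$.

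PARTIAL VERTEX COVER asks, given a graph and integers $b$ and $R$, whether some set of at most $b$ vertices leaves at most $R$ edges uncovered.

A set $S$ of vertices of a digraph is *closed* if no arc leaves it. PLANAR EXACT CLOSURE asks, given a planar digraph $D$, integer vertex weights $w$ and an integer $K$, whether some closed set has weight exactly $K$. Weights may be negative and are written in unary, so the *size* of an instance is $\sum_v(1+|w(v)|)$. We may assume that $K$ lies between the sum of the negative weights and the sum of the positive weights.

We use the following known facts.

- Every planar graph has a *visibility representation*, computable in polynomial time, with integer coordinates linear in its size (Rosenstiehl and Tarjan, 1986; Tamassia and Tollis, 1986). The vertices are disjoint horizontal segments. The edges are vertical segments with disjoint interiors, each joining the segments of its two extremities and meeting no other horizontal segment.
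- If FPT ≠ W[1], no algorithm decides in time $f(k)|V(F)|^{O(1)}$, with $f$ computable, whether a graph $F$ has a clique of size $k$ (Cygan et al., 2015).
- Under the Exponential Time Hypothesis (ETH), there is $\delta>0$ such that neither 3-COLOURING with $s$ vertices nor 3-SAT with $s$ variables and clauses in total can be solved in time $O(2^{\delta s})$ (Impagliazzo et al., 2001).

## 3 A VERTEX COVER APPROACH FOR THE HARDNESS OF *BFTS*

We begin with two upper bounds.

**Remark 1.** *$BFTS(T,o)$ can be solved in time $2^{O(\sqrt n)}$.*

Indeed, order the cells line by line, using lines parallel to the shorter side of the grid. A dynamic program only has to remember the treatments of the last $\lfloor\sqrt n\rfloor$ cells and the budget spent in each period. This gives at most $2^{T\sqrt n}(n+1)^T$ states per cell.

**Proposition 1.** *$BFTS(T,1)$ can be solved in polynomial time.*

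*Proof.* The periods are independent. In each one we must cover as many edges of the whole grid as possible with at most $b$ cells. For a path, taking every second cell covers $\min(2b,n-1)$ edges, which is optimal.

Otherwise let $J$ be the set of cells of degree four. The graph $G[J]$ has a matching that misses at most one of its cells. Hence the number of edges covered by a set $C$ with $|C|\le b$ is at most

$$3|C|+|C\cap J|-|E(G[C\cap J])|\le 3b+\lceil |J|/2\rceil .$$

It is also at most $4b$.

Choose a parity class containing $\lceil|J|/2\rceil$ cells of $J$. List its cells of degree four, followed by its cells of degree three. If the list has at least $b$ cells, its first $b$ cells attain one of the two bounds. If not, the whole list leaves at most eight edges uncovered, all at the corners. In that case we try every set of at most eight edges, delete it, and compute a minimum vertex cover of the remaining bipartite graph. □

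We now turn to lower bounds. Proposition 2 establishes one for PLANAR EXACT CLOSURE. Propositions 3 and 4 transfer it to schedules without regrowth. Finally, Proposition 5 uses regrowth to obtain NP-completeness.

A closed set of maximum weight can be found by a minimum cut (Picard, 1976). An exact weight is harder to achieve because each binary digit of $K$ can force one arbitrary choice. The next proof combines this observation with the grid tiling formulation of CLIQUE (Marx, 2007; Cygan et al., 2015) and with the expansion of a Monge matrix into its second differences (Burkard et al., 1996).

**Proposition 2.** *Given a graph $F$ and an integer $k\ge2$, one can construct an instance of* PLANAR EXACT CLOSURE *that is positive if and only if $F$ has a clique of size $k$. Its size and the construction time are at most $2^{O(k^2)}|V(F)|^{O(1)}$.*

*Proof.* Assume $|V(F)|\ge2$. Let $N=|V(F)|^2$, and identify $[N]$ with the ordered pairs of vertices of $F$. Consider a $k\times k$ array of variables with values in $[N]$, subject to the following requirements:

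- consecutive variables of a row have the same first coordinate;
- consecutive variables of a column have the same second coordinate;
- a diagonal variable has equal coordinates, and every other variable is an edge of $F$.

These requirements can be met exactly when $F$ has a clique of size $k$. We express them by one relation $\mathcal R\subseteq[N]^2$ for each pair of neighbouring variables. There are at most $2k^2$ relations.

*Selectors.* A *selector* is a copy of the grid $[N]^2$ with each edge directed towards the larger value of $|i-j|$. Its *sources* are the vertices $(p,p)$. The set reachable from $(p,p)$ is

$$Q_p=\{(i,j):\min(i,j)\le p\le\max(i,j)\}.$$

The four sides are called *ports*. Their vertices $c_1,\dots,c_N$ are numbered as follows, and each port meets $Q_p$ in an initial segment whose length we call its *level*.

| $c_t$ | Orientation as $t$ increases | Level |
|---|---|---|
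| $(t,N)$ | clockwise | $p$ |
| $(N,t)$ | anticlockwise | $p$ |
| $(N+1-t,1)$ | clockwise | $N+1-p$ |
| $(1,N+1-t)$ | anticlockwise | $N+1-p$ |

*Links.* A *link* joins a clockwise port $(c_t)$ and an anticlockwise port $(c'_t)$ of two different selectors. It is a new copy of the grid $[N]^2$, with edges directed towards smaller coordinates, together with the arcs $(i,1)\to c_i$ and $(1,j)\to c'_j$. Each of these two sides of the link is oriented oppositely to the port it is joined to. The link can therefore be drawn without crossings in a band between the two ports.

If a closed set meets the ports in initial segments of lengths $\xi$ and $\xi'$, then it meets the link in a subset of $[\xi]\times[\xi']$. Taking this whole rectangle keeps the set closed.

Each link carries an integer function $g$ on $[N]^2$ such that, for $i,j\ge2$,

$$\gamma(i,j):=g(i,j)-g(i-1,j)-g(i,j-1)+g(i-1,j-1)\ge0. \tag{1}$$

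Summing these differences gives

$$g(\xi,\xi')=g(\xi,1)+g(1,\xi')-g(1,1)+\sum_{i=2}^{\xi}\sum_{j=2}^{\xi'}\gamma(i,j). \tag{2}$$

A *copy link* carries $g(\xi,\xi')=-M(\xi-\xi')^2$, where $M=4k^2N^2+1$. It satisfies (1) with $\gamma=2M$.

*Variables.* Each variable is represented by a plane tree of selectors joined by copy links. Suppose that the root selector has value $p$ and that every copy link has equal levels at its two ends. Every port then has level $p$ or $N+1-p$. This alternative and the orientation define four *types* of ports.

To *extend* an unused port, join it by a copy link to an oppositely oriented port of a new selector. This replaces it by three unused ports. They have all types except the one with the same level as the old port and the opposite orientation. That type is obtained by two extensions, each of which changes the level.

Starting from the root, two extensions give eight unused ports. At most sixteen more give eight unused ports of any prescribed types, in a prescribed cyclic order. Thus the total number $d$ of selectors will be at most $19k^2$.

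*Relations.* Consider a relation $\mathcal R$ between two variables with values $p$ and $q$. We join their trees by two links drawn side by side. The first uses ports of levels $p$ and $q$, and the second uses ports of levels $p$ and $N+1-q$. They carry, respectively,

$$g_1(\xi,\xi')=2\xi\xi'-\mathbf 1[(\xi,\xi')\notin\mathcal R],\qquad g_2(\xi,\xi')=-2\xi(N+1-\xi').$$

Both satisfy (1), and

$$g_1(p,q)+g_2(p,N+1-q)=-\mathbf 1[(p,q)\notin\mathcal R]. \tag{3}$$

The resulting digraph $D$ is planar. Its drawing follows the $k\times k$ grid, with each edge doubled and each vertex expanded into a plane tree.

Give every selector an arbitrary value in $[N]$, and let $\Phi$ be the sum of the functions of all links at the resulting levels. If some copy link has unequal levels, then $\Phi\le4k^2N^2-M<0$. Otherwise, by (3), $-\Phi$ is the number of violated relations. Hence $\Phi\le0$ always, and $\Phi=0$ is possible exactly when $F$ has a clique of size $k$.

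*Weights.* Number the selectors $0,\dots,d-1$. For a closed set $S$, let $s_r$ be the number of its sources in selector $r$. We impose four linear equations on $S$. The first two are

$$\sum_r s_r=d,\qquad \sum_r2^rs_r=2^d-1 .$$

They force $s_r=1$ for all $r$. Indeed, in a sum of powers of two, merging two equal terms reduces the number of terms, and repeated merging ends at the binary expansion. The expansion of $2^d-1$ already has $d$ terms.

For the third equation, give weight $1-|Q_p|$ to each source $(p,p)$, weight $1$ to every other selector vertex and weight $0$ to link vertices. Require total weight zero. A selector whose chosen source is $(p,p)$ meets $S$ in a superset of $Q_p$, so it makes a non-negative contribution. The equation therefore says that every selector meets $S$ in exactly its set $Q_p$.

For the fourth equation, give weight $\gamma(i,j)$ to each link vertex with $i,j\ge2$. Each remaining term of (2) depends on the value of at most one of the two selectors, and we add it to the weights of that selector's sources. All other weights are zero. Require total weight zero. By (1) and (2), the total is at most $\Phi$, with equality when all rectangles are taken in full.

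The four equations thus have a closed solution exactly when $\Phi=0$ is possible. Write them as $w_j(S)=K_j$ for $j=0,\dots,3$, and let $\Omega=1+\max_j\big(|K_j|+\sum_v|w_j(v)|\big)$. Since $|w_j(S)-K_j|<\Omega$, they are equivalent to the single equation

$$\sum_j\Omega^jw_j(S)=\sum_j\Omega^jK_j .$$

All these numbers are bounded by $2^{O(k^2)}N^{O(1)}$, which concludes the proof. □

We next remove both the weights and the directions of the arcs.

**Proposition 3.** PLANAR EXACT CLOSURE *reduces in polynomial time to* PARTIAL VERTEX COVER *on subgrids.*

*Proof.* Given $(D,w,K)$, take a visibility representation of $D$ and scale it by $\Lambda=40(1+\max_v|w(v)|)$. We may suppose that the underlying graph is simple, by subdividing arcs with vertices of weight zero. We build a subgrid $H$ from three kinds of pieces.

*Bars.* A vertex $v$ drawn as $[x_1,x_2]\times\{y\}$ becomes the *bar* formed by rows $y,y+1$ and columns $x_1,\dots,x_2+\Lambda/2$.

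*Connectors.* An arc drawn in column $x$ between heights $y<y'$ becomes a path. It consists of the cells of column $x$ in rows $y+2,\dots,y'-1$ and two hooks:

- the cells $(x+1,y+2),\dots,(x+s,y+2)$, followed by the *tip* $(x+s,y+3)$;
- the cells $(x+1,y'-1),\dots,(x+s',y'-1)$, followed by the tip $(x+s',y'-2)$.

For the arc $(u,v)$, choose $s,s'\in\{2,3\}$ so that the tip near $u$ is even and the tip near $v$ is odd. Write the path as $z_0,\dots,z_{2\ell+1}$, starting near $u$. The cells $z_1,z_2,z_3$ touch the bar of $u$, and $z_{2\ell-2},z_{2\ell-1},z_{2\ell}$ touch the bar of $v$.

*Tridents.* On top of the bar of $v$ we place $|w(v)|$ copies of the following tree, with its bottom row in row $y+2$. Its centre is `c` and its tips are `t`.

```
. . . t . . .
t . . # . . t
# # # c # # #
```

The $i$-th centre lies in column $x_2+10i$ or $x_2+10i+1$. It is chosen odd if $w(v)>0$ and even if $w(v)<0$.

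By the choice of $\Lambda$, the pieces are disjoint. The only edges between different pieces are the vertical *contact edges* between a bar and the cells lying along it.

We now put a number $\pi_e$ on each edge of $H$:

- the outer cycle of each bar receives $3/4$ on every edge;
- each connector receives $1,\frac12,1,\dots,\frac12,1$;
- each leg of a trident receives $\frac12,1$ or $\frac12,1,\frac12,1$, starting from the centre;
- all other edges receive $0$.

These numbers add up to $1$ at each tip and to $3/2$ at every other cell. Let $\Pi=\sum_e\pi_e$, and let $\rho(C)$ be the number of edges left uncovered by $C$. Summing over the cells of $C$ gives

$$\rho(C)+\tfrac32|C|-\Pi=\sum_{e\cap C=\emptyset}(1-\pi_e)+\sum_{e\subseteq C}\pi_e+\tfrac12\,|\{\text{tips in }C\}|\ \ge0. \tag{4}$$

Call $C$ *tight* if the right-hand side is zero. This means that $C$ contains no tip, covers every edge with $\pi_e<1$, and contains at most one extremity of every edge with $\pi_e>0$.

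Let $C$ be tight. It alternates along the outer cycle of each bar, so it contains exactly the even cells or exactly the odd cells of the bar. Call this parity the *state* of the bar. Similarly, an edge with $\pi_e=\frac12$ has exactly one extremity in $C$, whose parity is the state of that edge. If such an edge lies along a bar, it has the state of the bar, since both of its contact edges are covered.

Let $S$ be the set of vertices whose bars are even. In the connector of $(u,v)$, if $z_{2i-1}z_{2i}$ is even and $i<\ell$, then $z_{2i}\in C$. Hence $z_{2i+1}\notin C$, and $z_{2i+1}z_{2i+2}$ is even as well. So $u\in S$ implies $v\in S$, and $S$ is closed.

The connector contains exactly $\ell$ cells of $C$. In a trident, $C$ consists of the non-tip cells whose parity is the state of the bar. There are three of them if this is the parity of the centre, and five otherwise. Consequently

$$|C|=c_0+2w(S), \tag{5}$$

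where $c_0$ depends only on the construction.

Conversely, let $S$ be closed. Make the bars of $S$ and their tridents even, and the other bars and tridents odd. In the connector of $(u,v)$, give the first half of the edges with $\pi_e=\frac12$ the state of $u$, and the others the state of $v$. The only possible change of state is from odd to even. It leaves one edge uncovered, and that edge has $\pi_e=1$. The resulting set is tight.

Set $b=c_0+2K$ and $R=\Pi-\frac32b$. The number $R$ is an integer, by (4) applied to the tight set of $S=\emptyset$. By (4), the conditions $|C|\le b$ and $\rho(C)\le R$ hold exactly when $C$ is tight and $|C|=b$. By (5), such a set exists exactly when some closed set has weight $K$. □

**Corollary 1.** *Consider* PARTIAL VERTEX COVER *on subgrids, or $BFTS(T,o)$ for any fixed $T\ge1$ and $o\ge2$. Each of these problems has:*

1. *no polynomial algorithm, unless FPT = W[1];*
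2. *no algorithm running in time $O(n^{c\sqrt{\log n}})$, for some constant $c>0$, unless ETH fails.*

*Proof.* Place a subgrid $H$ in a rectangle. Give its cells release time $1$ and all other cells release time $2$. Set $b_1=b$ and give every later period budget $n$. The minimum risk is then the minimum number of edges of $H$ left uncovered by $b$ cells. Item 1 follows from Propositions 2 and 3.

For item 2, split the vertices of an $s$-vertex instance of 3-COLOURING into $k=\lceil s^{1/3}\rceil$ almost equal groups. Let the vertices of $F$ be the proper colourings of the individual groups, and join compatible colourings of different groups. Cliques of size $k$ correspond to 3-colourings, and $|V(F)|\le k3^{\lceil s/k\rceil}$. Our reductions take time $2^{O(s^{2/3})}$ and give $\log n=O(s^{2/3})$. Thus $n^{c\sqrt{\log n}}=2^{O(cs)}$, which contradicts ETH for small $c$. □

With three periods, the budgets alone can express the exact weight, and the target risk can be zero.

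**Proposition 4.** *Fix $T\ge3$ and $o\ge4$.* PLANAR EXACT CLOSURE *reduces in polynomial time to deciding whether an instance of $BFTS(T,o)$ has a schedule of risk zero.*

*Proof.* Let $H'$ be the subgrid of Proposition 3 without its tridents. The vertical edges of the bars and the connector edges $z_{2i}z_{2i+1}$ form a perfect matching. Let $\mu$ be its size.

A vertex cover $C$ of size $\mu$ contains exactly one cell of each matching edge. It contains half of the outer cycle of each bar, so bars and matching edges again have states. In the connector of $(u,v)$, the edge $z_2z_3$ has the state of $u$, and $z_{2\ell-2}z_{2\ell-1}$ has the state of $v$. If $z_{2i}\in C$ and $i<\ell$, then $z_{2i+1}\notin C$, and so $z_{2i+2}\in C$. Hence the even bars form a closed set $S$. Conversely, every closed set arises from such a cover, by changing state in the middle of a connector when necessary.

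In the top row of the bar of $v$, mark $3|w(v)|$ disjoint triples of consecutive cells.

- The first $|w(v)|$ triples have release time $1$. Their middle cells are odd if $w(v)>0$ and even if $w(v)<0$.
- The other $2|w(v)|$ triples have release time $2$, and their middle cells have the opposite parity.

The remaining cells of $H'$ have release time $3$. The other cells of a surrounding rectangle have release time $4$.

A cover as above contains one cell of a triple if the middle cell has the parity of the bar's state, and two cells otherwise. It therefore contains $c_1+w(S)$ cells of release time $1$ and $c_2-2w(S)$ cells of release time $2$, for constants $c_1$ and $c_2$. Set

$$b_1=c_1+K,\qquad b_2=c_2-2K,\qquad b_3=\mu-b_1-b_2,$$

and give later periods budget $n$. Our assumption on $K$ gives $b_1,b_2\ge0$ and $b_1+b_2\le6\sum_v|w(v)|\le\mu$.

If a closed set has weight $K$, treat each cell of the corresponding cover at its release time, and treat every cell from period $4$ on. This schedule respects the budgets and has risk zero.

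Conversely, suppose a schedule has risk zero. Then $C=C_1\cup C_2\cup C_3$ covers $H'$ and has at most $\mu$ cells, so it defines a closed set $S$. Each cell of $C$ in a triple has a neighbour in that triple outside $C$. It must therefore be treated no later than its release time. This gives

$$c_1+w(S)\le b_1,\qquad c_1+c_2-w(S)\le b_1+b_2,$$

that is, $w(S)=K$. □

An algorithm with a finite approximation ratio must return a schedule of risk zero whenever one exists. We deduce:

**Corollary 2.** *Fix $T\ge3$ and $o\ge4$. Unless FPT = W[1], no polynomial algorithm for $BFTS(T,o)$ guarantees any approximation ratio, even one depending on the instance.*

We now come to our main result. Its proof uses two rounds of treatments. The second round is forced to form a checkerboard on each region left by the first. The first round must then build walls between places that need opposite checkerboards.

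**Proposition 5.** *For all fixed $T$ and $o$ with $2\le o<T$, the decision version of $BFTS(T,o)$ is NP-complete, even if all initial ages are $0$ or $1$.*

*Proof.* The problem is in NP. Call a cell *early* if its initial age is $1$ and *late* if it is $0$. The release times are $o-1$ and $o$, respectively. Let $U$ be the set of early cells.

*Budgets.* Set $b_1=\alpha$ and $b_o=\beta$, with $\alpha$ and $\beta$ defined below. The other periods up to $o+1$ have budget zero, and later periods have budget $n$. We ask for risk at most $|E|-4\beta$.

Write $A=C_1$ and $B=C_o$. In period $o+1$, every cell outside $B$ is old. This period alone has risk at least $|E|-4\beta$, and equality holds exactly when $B$ consists of $\beta$ pairwise non-adjacent cells of degree four. The instance is therefore positive if and only if there are sets $A$ and $B$ such that:

(a) $|A|\le\alpha$ and $A$ covers $G[U]$;

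(b) $A\cup B$ covers $G$;

(c) $B$ is a stable set of exactly $\beta$ cells, none of them on the border of the grid.

*The formula.* We reduce from satisfiability of formulas in which each clause has only positive or only negative literals. A 3-SAT formula is put in this form with linear growth: for each variable $X$, replace $\neg X$ by a new variable $X'$ and add the clause $\neg X\vee\neg X'$.

Let the variables be $X_1,\dots,X_\nu$, where $\nu$ is made odd by adding an unused variable if needed. Number the clauses $0,\dots,m-1$, with the positive clauses first. The grid has rows $0,\dots,h$, where $h=5\nu+5$ is even.

*The grid.* The set $U$ is a union of disjoint *dominoes*, that is, pairs of adjacent cells. We let $\alpha$ be their number.

The *wire* of $X_i$ consists of the cells $(x,5i)$ with $0\le x<12m$, divided into the dominoes $\{(2s,5i),(2s+1,5i)\}$. Every other domino consists of a *post* and its *partner*.

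Clause $j$ occupies columns $12j,\dots,12j+11$. When discussing one clause we number these columns $0,\dots,11$. They contain the following pattern. An arrow is a post pointing to its partner, `+` is a partner, and a dot is a late cell. The four middle rows are repeated for $i=0,\dots,\nu$.

```
column     0  1  2  3  4  5  6  7  8  9 10 11

row h      v  +  <  +  <  +  <  .  >  +  >  +

row 5i+4   .  .  .  .  .  v  .  .  .  v  .  .
row 5i+3   .  .  .  +  <  +  .  .  .  +  >  +
row 5i+2   .  .  +  <  +  .  .  .  +  >  +  .
row 5i+1   .  .  .  .  ^  .  .  .  ^  .  .  .

row 0      ^  +  <  +  <  ^  .  ^  >  +  >  +
```

The vertical arrows of rows $0$ and $h$ also make $(0,1)$, $(5,1)$, $(7,1)$ and $(0,h-1)$ partners. Each literal of the clause adds one more domino:

- $X_i$ adds the post $(7,5i-1)$ with partner $(7,5i-2)$;
- $\neg X_i$ adds the post $(6,5i+1)$ with partner $(6,5i+2)$.

We complete the grid in global coordinates. Add the posts $(12m,0)$ and $(12m,h)$, with partners $(12m,1)$ and $(12m,h-1)$. Columns $0,\dots,12m$ form the *core*, which has $Z=(12m+1)(h+1)$ cells.

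Let $q=3(12m+1)$. The whole grid has columns $-2,\dots,12m+2q+3$. Every even border cell outside the core is a post, whose partner is the next border cell clockwise. Finally, there are *reserve posts* $(12m+2i,2j)$ for $1\le i\le q$ and $1\le j<h/2$, each with its partner on its right. Since $h\ge10$, there are at least $Z$ reserve posts. All remaining cells are late.

Let $\beta_0$ be the number of even cells outside the core that are not posts, and set $\beta=\beta_0+Z$. The construction has two properties that can be read from the pattern:

(P1) No partner is adjacent to another partner or to a wire cell.

(P2) Every even border cell is a post, except the cell $(6,0)$ of each clause.

*From a schedule to an assignment.* Let $A$ and $B$ satisfy (a)–(c). By (a), $A$ contains exactly one cell of each domino and no late cell.

By (b) and (c), each edge of $G-A$ has exactly one extremity in $B$. In any clause, the border cells $(6,0)$ and $(7,h)$ have opposite parities and are both outside $B$. Hence **no path of $G-A$ joins them**.

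Consider a positive clause, and suppose that $(6,5i)\notin A$ for each of its variables $X_i$. Follow column $6$ from $(6,0)$ to $(6,h-1)$, then go through $(7,h-1)$ to $(7,h)$. All cells of this path outside the wires are late. If it meets a cell $(6,y)\in A$, the variable of that wire is not in the clause. Then $(7,y-1)$ and $(7,y+1)$ are late and $(7,y)\notin A$, so these three cells give a detour. We obtain a forbidden path. Thus $(6,5i)\in A$ for some variable $X_i$ of the clause.

For a negative clause, use the path that starts with $(6,0),(6,1),(6,2),(7,2)$ and follows column $7$ to $(7,h)$, with detours through column $6$. The same argument gives $(7,5i)\in A$ for some variable $X_i$ of the clause.

On a wire, $(2s,y)\in A$ implies $(2s+1,y)\notin A$, and hence $(2s+2,y)\in A$ if the wire continues. So once $A$ uses an even column, it uses only even columns further right.

Set $X_i$ true if $A$ uses an even column of its wire within some positive clause, and false otherwise. Every positive clause is satisfied. The negative clauses lie to the right of the positive ones, so the variable found above in each negative clause is false. The formula is satisfied.

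*From an assignment to a schedule.* Take a satisfying assignment. Let $A$ consist of all posts, the cells in even columns of true wires, and the cells in odd columns of false wires. By (P1), it satisfies (a).

Say that two cells *touch* if each of their coordinates differs by at most one. In each clause, the sequences

$$(5,0),(4,1),(3,2),(4,3),(5,4)\qquad\text{and}\qquad(7,0),(8,1),(9,2),(10,3),(9,4)$$

begin two walls of cells of $A$ in which consecutive cells touch. Both walls continue upwards across each wire. For a wire in row $y$, the left wall uses whichever of $(4,y),(5,y)$ belongs to $A$, and the right wall uses whichever of $(8,y),(9,y)$ belongs to $A$.

Let $y$ be the row of a variable that satisfies the clause. Stop both walls in row $y-1$. If the clause is positive, join them by

$$(5,y-1),\ (6,y),\ (7,y-1),\ (8,y),\ (9,y-1).$$

If it is negative, join them by

$$(5,y-1),\ (5,y),\ (6,y+1),\ (7,y),\ (8,y+1),\ (9,y),\ (9,y-1).$$

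All these cells belong to $A$. Drawing segments between consecutive cells gives a simple curve from $(5,0)$ to $(7,0)$. It meets the border only at its ends, and it meets no edge of $G-A$. The component of $(6,0)$ in $G-A$ therefore lies in the core and contains no other border cell. Call these $m$ components *rooms*.

Let $B_0$ consist of the odd cells of the rooms and the even cells of all other components of $G-A$. It is stable and covers $G-A$. By (P2), it contains no border cell. It has exactly $\beta_0$ cells outside the core, so $\beta-Z\le|B_0|\le\beta$.

The reserve posts are even cells of degree four, and neither they nor their neighbours belong to $B_0$. Adding $\beta-|B_0|$ of them gives a set $B$ that satisfies (b) and (c). This completes the proof. □

A 3-SAT instance with $s$ variables and clauses in total gives a grid with $O(s^2)$ cells. Together with Remark 1, Proposition 1 and Corollary 1, this yields:

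**Corollary 3.** *Fix $T\ge1$ and $o\ge1$.*

1. *If FPT ≠ W[1], then $BFTS(T,o)$ is polynomial if and only if $o=1$.*
2. *If $2\le o<T$, then $BFTS(T,o)$ can be solved in time $2^{O(\sqrt n)}$. Under ETH, there is $c>0$ such that it cannot be solved in time $O(2^{c\sqrt n})$.*

## 4 DISCUSSION AND FUTURE DIRECTIONS

A rectangular landscape, uniform costs, one vegetation type and a short horizon are not enough to make budget constrained fuel treatment tractable. This supports the use of integer programming and heuristics for the model of (Minas et al., 2014). The proofs identify two separate sources of difficulty.

1. A budget can force an exact count. Its binary digits then coordinate choices in distant parts of the landscape, even within one period.
2. Regrowth allows one round of treatments to constrain the shape of the next. Three periods and a threshold of two already give NP-completeness.

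The main remaining question concerns $o\ge2$ and $T\le o$. Proposition 2 spends one binary digit of the target weight on each selector, so an instance of size $n$ contains only $O(\log n)$ selectors. For this reason the method gives a lower bound of $n^{c\sqrt{\log n}}$ under ETH and does not give NP-hardness. It would be interesting to determine the exact complexity throughout this range.

A second question is whether deciding the existence of a schedule of risk zero is NP-complete for some fixed $T$ and $o$. Proposition 5 uses a positive target risk, while Proposition 4 yields hardness only under FPT ≠ W[1]. A positive answer would exclude approximation under the weaker assumption P ≠ NP.

## REFERENCES

Apollonio, N. and Simeone, B. (2014). The maximum vertex coverage problem on bipartite graphs. *Discrete Applied Mathematics*, 165:37–48.

Bentert, M., Fomin, F. V., and Golovach, P. A. (2026). A framework for parameterized subexponential-subcubic-time algorithms for weighted problems in planar graphs. arXiv:2604.00891.

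Burkard, R. E., Klinz, B., and Rudolf, R. (1996). Perspectives of Monge properties in optimization. *Discrete Applied Mathematics*, 70(2):95–161.

Caskurlu, B., Mkrtchyan, V., Parekh, O., and Subramani, K. (2017). Partial vertex cover and budgeted maximum coverage in bipartite graphs. *SIAM Journal on Discrete Mathematics*, 31(3):2172–2184.

Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. (2015). *Parameterized Algorithms*. Springer.

Della Croce, F., Ghirardi, M., and Scatamacchia, R. (2022). Improved solution of the budget constrained fuel treatment scheduling problem and extensions. *Computers & Industrial Engineering*, 168:108139. Preprint arXiv:2005.06225.

Demange, M. and Tanasescu, C. (2016). A multi-period vertex cover problem and application to fuel management. In *Proceedings of ICORES 2016*, pages 51–57.

Fomin, F. V., Lokshtanov, D., Raman, V., and Saurabh, S. (2011). Subexponential algorithms for partial cover problems. *Information Processing Letters*, 111(16):814–818.

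Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530.

Joret, G. and Vetta, A. (2015). Reducing the rank of a matroid. *Discrete Mathematics & Theoretical Computer Science*, 17(2):143–156.

Marx, D. (2007). On the optimality of planar and geometric approximation schemes. In *Proceedings of FOCS 2007*, pages 338–348.

Minas, J., Hearne, J., and Martell, D. (2014). A spatial optimisation model for multi-period landscape level fuel management to mitigate wildfire impacts. *European Journal of Operational Research*, 232(2):412–422.

Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11):1268–1272.

Rosenstiehl, P. and Tarjan, R. E. (1986). Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete & Computational Geometry*, 1:343–353.

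Tamassia, R. and Tollis, I. G. (1986). A unified approach to visibility representations of planar graphs. *Discrete & Computational Geometry*, 1:321–341.
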